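# Arithmetic, storage and order of convergence of derivative-free methods for large-scale nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a derivative-free method for $n$ nonlinear equations can converge when its linear algebra is limited. The Jacobian is assumed to be locally Lipschitz, and nonsingular on a bounded level set. Methods use exact real arithmetic, store $S$ numbers and perform on average $W$ operations per function evaluation, where $S$ and $W$ are at least a constant times $n$. We prove that the best asymptotic R-order per $n$ evaluations is $\min\{S/n,\sqrt W,n\}$, up to powers of $\ln n$. This order is attained by a randomized inexact method that converges globally with probability one. No method in the model exceeds it, even on strongly monotone systems. In particular, $O(n)$ operations per evaluation give asymptotically one half of the efficiency available with dense linear algebra, and no more.

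**Keywords** Derivative-free methods · Inexact quasi-Newton methods · Order of convergence · Limited memory · Lower bounds

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C53 · 90C56 · 68Q17

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, $n$ is large, and only values of $F$ are available. Let $x_0,x_1,\dots$ be all the points at which a method evaluates $F$. The run has *order at least $\rho$* if

$$\|F(x_k)\|\le \exp(-c\rho^k)$$

for some $c>0$ and all large $k$. Thus $n$ evaluations multiply the number of correct digits by about $\rho^n$. The number $\ln\rho$ is the *efficiency* of the method.

Newton's method with finite differences has $\rho^n\approx2$. For Broyden's method [2], Gay's theorem [3] guarantees $\rho^n\ge\sqrt2$. Reusing a difference Jacobian for many steps gives $\rho^n\asymp n/\ln n$ [4, 5]. In their standard implementations these methods store about $n^2$ numbers and spend about $n^2$ operations per evaluation. The recent doubly exponential rate in [6] also relies on a dense matrix.

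This cost is the reason for Newton–Krylov methods [7] and spectral residual methods [8, 9]. Arias and Gómez [1] point out that the spectral methods are very cheap but lack a proof of fast convergence. They propose instead to solve the quasi-Newton equation inexactly and to search along both signs of the direction. They obtain superlinear convergence under hypotheses that include bounded inverse matrices and the Dennis–Moré condition. Their comparison of the three families raises a basic question: how much speed must be given up when the linear algebra is made cheap?

In this paper we answer that question for the asymptotic order in exact arithmetic. Let $\rho_*(n,S,W)$ be the best order that can be guaranteed, under hypotheses H1–H3 of Section 3, with $S$ real registers and an average of $W$ operations per evaluation. The model is defined in Section 4. We prove that there are absolute constants $c,C,C_0>0$ such that, for $n\ge4$ and $S,W\ge C_0n$,

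$$\frac{c\,M}{\ln^3 n}\;\le\;\rho_*(n,S,W)^n\;\le\;C\,M\ln^2(2M),\qquad M=\min\Big\{\frac Sn,\ \sqrt W,\ n\Big\}. \tag{2}$$

With $O(n)$ operations per evaluation, as in a spectral method, the best efficiency is therefore $(\frac12+o(1))\frac{\ln n}{n}$. This exceeds the efficiency of finite-difference Newton by an unbounded factor. The full efficiency $(1+o(1))\frac{\ln n}{n}$ requires $n^{2-o(1)}$ registers and $n^{2-o(1)}$ operations per evaluation.

The linear algebra in our algorithm comes from exact computation. Block Krylov projections with unequal block sizes were studied by Coppersmith [10] and Kaltofen [11]. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [12, 13] used the factorization (3) below, with structured projections and blocks of size $\sqrt n$, for $p$-adic lifting. A related way to recycle a few vectors over many right-hand sides is given in [14]. We adapt these ideas to nonlinear equations, with projections of linear cost.

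The main part of the paper is the right-hand inequality in (2). Bounds on the order of scalar iterations go back to Brent, Winograd and Wolfe [15]. The memory bounds for regression and convex optimization in [16–18] count bits, so they do not apply to exact real registers, and they do not restrict arithmetic. Our proof rests on a rigidity property of the inverse matrix, Lemma 5. It extends Valiant's rigidity bound for generic matrices [19] to approximate computations that may multiply by the matrix free of charge. It is also a linear analogue of Yao's tradeoff for inverting permutations [20].

Section 2 states the algorithm. Section 3 proves its global convergence and its order. Section 4 bounds the order of every other method in the model, and Section 5 contains final remarks.

## 2 Algorithm

We first describe three ingredients. The algorithm has integer parameters $1\le m\le b\le a\le n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

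*Random matrices of linear cost.* A superconcentrator is an acyclic directed graph with $n$ sources and $n$ sinks in which any $k$ sources are joined to any $k$ sinks by $k$ vertex-disjoint paths. Such graphs exist with $O(n)$ edges [21]. Fix one and put weights on its edges. Let $P_{ij}$ be the sum, over the paths from source $j$ to sink $i$, of the products of the weights. A product $Pv$ costs $O(n)$ operations.

We draw three such matrices $P_0,P_1,P_2$ and a diagonal matrix $D$, with independent standard normal weights and diagonal entries. Put $G=DP_0F$. Let $U$ consist of the first $b$ columns of $P_1$, and let $V^T$ consist of the first $a$ rows of $P_2$.

*A structured inverse.* For an $n\times n$ matrix $A$, let $K_U$ consist of the first $n$ columns of $[U,AU,A^2U,\dots]$. Let $K_V$ consist of the first $n$ rows of the matrix with block rows $V^T,V^TA,V^TA^2,\dots$. If $H=K_VAK_U$ is nonsingular, then

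$$A^{-1}=K_UH^{-1}K_V. \tag{3}$$

Let $q_\beta$ be the number of columns of $K_U$ generated by column $\beta$ of $U$, so that $\sum_\beta q_\beta=n$. The entries of $H$ are among the moments

$$(V^TA^iU)_{\alpha\beta},\qquad 1\le i\le q_\beta+\lceil n/a\rceil-1. \tag{4}$$

After its rows and columns are reordered, $H$ is an $a\times b$ array of Toeplitz blocks. If $\Sigma$ is the down-shift matrix, $H-\Sigma H\Sigma^T$ then vanishes outside $a$ rows and $b$ columns. It is therefore an explicit product $XY^T$, where $X$ and $Y$ have at most $2a$ columns. Such a pair is called a generator of length $2a$.

We use the following result of Morf and of Bitmead and Anderson [22, 23]; see [24, Chapter 5]. From a generator of length $O(a)$ of a real matrix $H$, one can decide whether $H$ is nonsingular and, if so, compute a generator of length $O(a)$ of $(H^TH)^{-1}$. This takes $O(a^2n\ln^2n)$ operations. Each system with matrix $H$ then costs $O(an\ln n)$ operations. The recursion keeps a bounded number of generators for each of the sizes $n,n/2,\dots$, so it needs $O(an)$ registers.

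*Differences.* Products by the Jacobian of $G$ are replaced by

$$\partial(y,v)=\frac{G(y+hv)-G(y)}h,\qquad h=\frac{\|F(y)\|}{\|v\|},\qquad \partial(y,0)=0.$$

**Algorithm 1**

**Require:** a starting point $x=x^0$. Draw $D,P_0,P_1,P_2$ and set $\delta=1$. Repeat the following steps, and stop if a zero of $F$ is found.

**Step 1.** For each $\beta=1,\dots,b$, set $w=Ue_\beta$. Then perform $q_\beta+\lceil n/a\rceil-1$ times the update $w\leftarrow\partial(x,w)$, storing $V^Tw$ after each update. Let $\widetilde H$ be the matrix obtained from $H$ by putting these numbers in place of (4). Preprocess its generator as above, and set $y=x$.

**Step 2.** If $\widetilde H$ is nonsingular, repeat $m$ times:

1. Compute $f\approx K_VG(y)$, replacing each product by $A$ with $\partial(y,\cdot)$.
2. Solve $\widetilde Hc=f$.
3. Compute $d\approx-K_Uc$ by Horner's rule, again using $\partial(y,\cdot)$.
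4. Set $y\leftarrow y+d$ and evaluate $F(y)$.

**Step 3.** If $\|F(y)\|\le\frac12\|F(x)\|$, set $x\leftarrow y$. Otherwise test the points $x\pm\delta e_i$, $1\le i\le n$. If one of them has residual norm less than $\|F(x)\|-\delta^2$, move $x$ to it. If none does, halve $\delta$.

**Remark 1** *No $n\times n$ matrix is formed. Step 1 uses at most $n+bn/a$ evaluations, and each pass of Step 2 uses at most $n/a+n/b+1\le3n/b$. Steps 1 and 2 together use at most*

$$N=n\Big(1+\frac ba+\frac{3m}b\Big) \tag{5}$$

*evaluations.*

**Remark 2** *As in [1], both signs of a direction are tried, because the gradient of the merit function is unknown. The search in Step 3 is a standard direct search with sufficient decrease [25]. It serves only to reach a neighborhood of a solution.*

## 3 Convergence theory

We analyze Algorithm 1 under the following hypotheses, all of which concern the problem alone.

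**H1.** The level set $\Omega=\{x:\|F(x)\|\le\|F(x^0)\|\}$ is bounded.

**H2.** $F'(x)$ is nonsingular for every $x\in\Omega$.

**H3.** $F'$ is locally Lipschitz.

The first lemma shows that the random projections work for every nonsingular Jacobian. The graded scaling in its proof goes back to Fisher and Fuller [26]; compare also [13].

**Lemma 1** *Let $J$ be nonsingular and $A=DP_0J$. With probability one, $H=K_VAK_U$ is nonsingular.*

*Proof* The determinants of $A$, $K_U$ and $K_V$ are polynomials in the random parameters. It suffices to show that none of them vanishes identically.

Let $Y$ be an $n\times k$ matrix of rank $k$. Choose $k$ independent rows of $Y$, and join the corresponding sources to the first $k$ sinks by disjoint paths. Give weight one to these paths and weight zero to all other edges. The first $k$ rows of $PY$ are then independent. Hence they are independent for almost all weights. In the same way, the first $k$ columns of $Y^TP$ are independent for almost all weights.

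We may therefore fix $P_0$ so that all leading principal minors $\Delta_1,\dots,\Delta_n$ of $B=P_0J$ are nonzero. Put $\Delta_0=1$ and $D=\operatorname{diag}(t,t^2,\dots,t^n)$ with $t>0$. Then $\det A\ne0$.

Fix $i$, and divide row $l$ of $DB-\lambda t^iI$ by $t^{\min(l,i)}$. The resulting matrix is polynomial in $(t,\lambda)$. At $t=0$ its determinant is

$$(\Delta_i-\lambda\Delta_{i-1})(-\lambda)^{n-i}.$$

The root $\Delta_i/\Delta_{i-1}$ is simple. The corresponding null space is spanned by a vector whose last nonzero coordinate is the $i$th. By the implicit function theorem, for small $t$,

$$A=X_t\operatorname{diag}(\lambda_1(t),\dots,\lambda_n(t))X_t^{-1},\qquad \lambda_i(t)/t^i\to\Delta_i/\Delta_{i-1},$$

where $X_t$ tends to a nonsingular triangular matrix $X_0$.

Expand $\det(X_t^{-1}K_U)$ by Laplace's rule along its column blocks. The terms correspond to ordered partitions $(I_0,I_1,\dots)$ of the rows, where $|I_j|$ is the width of block $j$. They have the form

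$$\pm\prod_j\Big(\prod_{i\in I_j}\lambda_i(t)\Big)^j\det\big((X_t^{-1}U)[I_j;1,\dots,|I_j|]\big).$$

Such a term is $O(t^\omega)$, where $\omega=\sum_jj\sum_{i\in I_j}i$. If $i\in I_j$ and $i'\in I_{j'}$ with $i<i'$ and $j<j'$, exchanging $i$ and $i'$ decreases $\omega$. Thus exactly one partition minimizes $\omega$.

By the second paragraph, we can choose $P_1$ so that the minors of $X_0^{-1}U$ belonging to this partition are all nonzero. Its term then dominates, and $\det K_U\ne0$ for small $t$. The same argument applies to the row blocks of $K_VX_t$. □

The next lemma shows that each pass of Step 2 raises the order of an iteration by one.

**Lemma 2** *Assume H3. Let $F(x^*)=0$ and $A=G'(x^*)$, and suppose that $H$ is nonsingular. If $e=\|x-x^*\|$ is small enough, then $\widetilde H$ is nonsingular, all points evaluated in Steps 1 and 2 are within $O(e)$ of $x^*$, and the final point satisfies $\|y-x^*\|=O(e^{m+1})$.*

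*Proof* The constants here may depend on $F$, $n$ and the parameters of the algorithm. If $\|y-x^*\|\le e$, the difference step has length $\|F(y)\|=O(e)$. By H3,

$$\partial(y,v)=Av+O(e\|v\|).$$

Applying this a fixed number of times gives $\widetilde H=H+O(e)$, and so $\widetilde H^{-1}=H^{-1}+O(e)$. It also gives

$$f=K_VG(y)+O(e\|G(y)\|),\qquad d=-K_Uc+O(e\|c\|).$$

By (3), $d=-A^{-1}G(y)+O(e\|G(y)\|)$. Since $G(y)=A(y-x^*)+O(\|y-x^*\|^2)$, we obtain

$$\|y+d-x^*\|=O(e\|y-x^*\|).$$

For small $e$ the new point is again within $e$ of $x^*$. Induction over the $m$ passes completes the proof. □

We can now state the convergence and the cost of the algorithm.

**Theorem 1** *Assume H1–H3. With probability one, Algorithm 1 either stops at a zero of $F$, or converges to one with order at least $\rho=(m+1)^{1/N}$. It uses $O(an)$ registers and, on average, $O(n+a^2\ln^2n)$ operations per evaluation, with absolute constants. If $\lambda=1+\ln a$, $b=\lceil a/\lambda\rceil$ and $m=\lceil b/\lambda\rceil$, then*

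$$\rho^n\ge \exp(-11)\,\frac{a}{(1+\ln a)^2}. \tag{6}$$

*Proof* By H1 and H2, $F$ has finitely many zeros in $\Omega$. With probability one, the conclusion of Lemma 1 holds for the Jacobian at each of them. Suppose that the algorithm does not stop. The residual norm at the outer iterates is nonincreasing, so these iterates stay in $\Omega$.

Suppose that this norm has a positive limit. Then $y$ is accepted only finitely often. The parameter $\delta$ cannot be eventually constant, since the norm would then fall by $\delta^2$ at every iteration. Hence there are infinitely many unsuccessful searches, and $\delta\to0$. At each of them,

$$\frac{\|F(x\pm\delta e_i)\|-\|F(x)\|}{\delta}\ge-\delta,\qquad 1\le i\le n.$$

At a cluster point $\bar x$ of these iterates we obtain $F'(\bar x)^TF(\bar x)=0$ with $F(\bar x)\neq0$. This contradicts H2.

The residual therefore tends to zero, and some zero $x^*$ is a cluster point. Once an iterate is close enough to $x^*$, Lemma 2 shows that $y$ is always accepted and that the outer iterates converge to $x^*$ with order $m+1$. By (5) and Lemma 2, the sequence of all evaluation points has order at least $(m+1)^{1/N}$.

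The moments and generators occupy $O(an)$ registers. The work with $\widetilde H$ costs $O(a^2n\ln^2n+man\ln n)$ operations per iteration, and each iteration near $x^*$ makes at least $n$ evaluations. All other work is $O(n)$ per evaluation. Since $m\le a$, the stated costs follow.

Finally, $\lambda\le a$ and $\lambda^2\le2a$ give $b/a\le2/\lambda$ and $m/b\le3/\lambda$. Thus $n/N\ge1-11/\lambda$. As $\ln(m+1)\le\lambda$, we get $\rho^n\ge\exp(-11)(m+1)$, which implies (6). □

## 4 Comparison with other methods

In this section we compare Algorithm 1 with every method of the following kind.

A *method* is a possibly infinite computation tree acting on real registers. It has two kinds of nodes.

- An *operation* stores in a register a constant, or the sum, difference, product or quotient of two registers, or the square root of a register. It may instead branch on the sign of a register.
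- An *evaluation* reads a point from $n$ registers and writes the value of $F$ into $n$ registers.

Initially $n$ registers hold $x^0$ and the others hold zero. The constants may be random, independently of $F$. We consider runs that make infinitely many evaluations, never divide by zero, and take roots only of positive numbers. A method that finds a zero continues to evaluate there.

The method has *storage $S$* if it uses at most $S$ registers; we allow $S=\infty$. The position in the tree is not charged, so discrete memory is free. A run has *work $W$* if it performs at most $Wk+o(k)$ operations before its $k$th evaluation.

We define $\rho_*(n,S,W)$ as the supremum of those $\rho$ for which some method with storage $S$ has, for every $F$ and $x^0$ satisfying H1–H3, almost surely work $W$ and order at least $\rho$.

The idea of the proof is as follows. If a short stretch of a run makes great progress, then its derivative with respect to a perturbation of $F$ is a cheap linear procedure that nearly inverts the Jacobian on a large subspace. For most Jacobians no such procedure exists.

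We use standard facts on semialgebraic sets [27]. The *format* of a semialgebraic set or map is a bound on the number of variables and on the number and degrees of the polynomials that describe it. It does not involve their coefficients. First-order definitions and semialgebraic choice produce formats bounded in terms of the given formats. Almost every point of the domain of a semialgebraic map is an interior point near which the map is $C^1$ and has constant rank.

**Lemma 3** *Let $f$ and $f_1$ be semialgebraic maps on a set $\mathcal D\subset[-2,2]^d$.*

*(i) If $f$ is constant on the fibers of $f_1$, then $\ker Df_1\subset\ker Df$ almost everywhere.*

*(ii) If $\|f\|\le\theta$, then the set where $\|Df\|\ge t$ has measure at most $K\theta/t$, where $K$ depends only on the format of $f$.*

*Proof* (i) Where $f_1$ has locally constant rank, every vector in $\ker Df_1$ is tangent to a curve in a fiber. The map $f$ is constant on that curve.

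(ii) On a line parallel to a coordinate axis, $\mathcal D$ splits into a bounded number of points and intervals on which every component of $f$ is monotone. The integral of the absolute value of the corresponding partial derivative along the line is therefore at most $K\theta$. Apply Fubini's theorem and Markov's inequality. □

The next lemma is a quantitative form of an argument used for locally linearly dependent operators [28]. Matrices carry the Frobenius inner product.

**Lemma 4** *Let $\Lambda$ be a space of $n\times n$ matrices of dimension at most $\sigma$, and let $\Gamma\ge1$. For all $R\in[0,1]^{n\times\ell}$ outside a set of measure $K(n,\ell)/\Gamma$, there is a subspace $\mathcal Y\subset\mathbb R^n$ of codimension at most $2\sigma/\ell$ with the following property. For each unit vector $v$ there is a linear map $Z:\mathcal Y\to\mathbb R^{n\times\ell}$ such that*

$$yv^T+Z(y)R^T\perp\Lambda,\qquad \|Z(y)\|_F\le\sqrt2\,\Gamma\|y\|\qquad(y\in\mathcal Y).$$

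*Proof* Let $\Pi(R)$ be the orthogonal projector of $\mathbb R^{n\times\ell}$ onto $\Lambda R=\{YR:Y\in\Lambda\}$. It is a bounded semialgebraic function of $R$, with format bounded in terms of $n$ and $\ell$. By Lemma 3, outside a set of the stated measure it is differentiable with $\|D\Pi[\dot R]\|\le\Gamma\|\dot R\|_F$. Differentiating $\Pi(R)(YR)=YR$ gives

$$\|(I-\Pi)(Y\dot R)\|_F\le\Gamma\|\dot R\|_F\|YR\|_F\qquad(Y\in\Lambda). \tag{7}$$

The projector has one $n\times n$ diagonal block $\Pi_i$ for each of the $\ell$ columns, and the traces of these blocks sum to at most $\sigma$. Choose $i$ with $\operatorname{tr}\Pi_i\le\sigma/\ell$. Let $\mathcal Y$ be spanned by the eigenvectors of $\Pi_i$ with eigenvalue at most $1/2$. Its codimension is at most $2\sigma/\ell$.

Taking $\dot R=ve_i^T$ in (7) gives $(Yv)^T(I-\Pi_i)(Yv)\le\Gamma^2\|YR\|_F^2$. Hence

$$|y^TYv|\le\sqrt2\,\Gamma\|y\|\,\|YR\|_F\qquad(y\in\mathcal Y,\ Y\in\Lambda).$$

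Thus $YR\mapsto-y^TYv$ is a well-defined linear functional on $\Lambda R$. The element $Z(y)\in\Lambda R$ that represents it has the required properties. □

We now describe the linear procedures to be excluded. A *$(\sigma,p)$-scheme* consists of semialgebraic rules that, given $z\in\mathbb R^\sigma$ and $A\in\mathbb R^{n\times n}$, produce

- vectors $\phi_1,\dots,\phi_p$, where $\phi_i$ is a function of $z,A\phi_1,\dots,A\phi_{i-1}$;
- matrices $N_{il}$, $0\le l<i\le p$, which are functions of $z,A\phi_1,\dots,A\phi_p$.

For $g\in\mathbb R^n$ define

$$v_i=N_{i0}g+\sum_{1\le l<i}N_{il}Av_l\quad(1\le i\le p),\qquad T(z,A)g=v_p. \tag{8}$$

In the next lemma $z$ may be chosen with full knowledge of $A$, and no bound is imposed on $z$ or on the $N_{il}$.

**Lemma 5** *Consider a $(\sigma,p)$-scheme and an integer $u\le n$, with $p\le\sigma$ and $100p\sigma\le u^2$. For $0<\varepsilon<1$, let $\mathcal B$ be the set of matrices $A$ with $\|A\|\le2$ for which there are $z$ and a $u$-dimensional subspace on which*

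$$\|AT(z,A)g-g\|\le\varepsilon\|g\|. \tag{9}$$

*Then $\mathcal B$ has measure at most $K\varepsilon^{1/(2p)}$, where $K$ depends only on the format of the scheme.*

*Proof* Put $\ell=\lfloor u/(10p)\rfloor$. Then $\ell\ge1$ and $\ell\ge u/(20p)$, so

$$\frac{2\sigma}\ell+p(\ell+3)+1\le\frac{40p\sigma}u+5p\ell\le\frac{9u}{10}<u. \tag{10}$$

Choose $z=z(A)$ semialgebraically on $\mathcal B$. Let $\mathcal V_0=\operatorname{span}(\phi_1,\dots,\phi_p)$, and let $Q$ be the orthogonal projector onto $\mathcal V_0^\perp$.

For $R\in[0,1]^{n\times\ell}$, choose semialgebraically a unit vector $g=g(A,R)$ that satisfies (9) and the following conditions:

- $R^TQv_i=0$ for $1\le i\le p$;
- $g\perp A\mathcal V_0$;
- the first $u-p(\ell+1)-1$ coordinates of $g$ vanish.

Such a vector exists because these are at most $u-1$ homogeneous linear conditions.

Put $\mathcal V_i=\mathcal V_0+\operatorname{span}(v_1,\dots,v_i)$ and $d_i=\operatorname{dist}(g,A\mathcal V_i)$. Then $d_0=1$ and $d_p\le\varepsilon$. Let $i\ge1$ be the first index with $d_i\le\varepsilon^{i/p}$. We have $d_{i-1}>0$ and $d_i\le\varepsilon^{1/p}d_{i-1}$, so $v_i\notin\mathcal V_{i-1}$.

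Let $v$ be the normalized component of $v_i$ orthogonal to $\mathcal V_{i-1}$. Let $Q'$ be the orthogonal projector onto $(\mathbb Rg+A\mathcal V_{i-1})^\perp$, and put $\nu(A,R)=Q'Av$. Project $g$ and $Av$ onto $(A\mathcal V_{i-1})^\perp$, and compute in two ways the area that they span. This gives $d_{i-1}\|\nu\|=d_i\operatorname{dist}(Av,A\mathcal V_{i-1})$. Hence

$$\|\nu\|\le2\varepsilon^{1/p}. \tag{11}$$

We show that the derivative of $\nu$ with respect to $A$ is usually not small. Discard a null set of pairs $(A,R)$, so that $i$ is locally constant, all the maps above are differentiable in $A$, and Lemma 3(i) applies to them.

Let $\Lambda$ be spanned by the matrices $(\nabla z_l)Q$, $1\le l\le\sigma$, where the gradients are taken with respect to $A$. This space does not depend on $R$. Suppose that $R$ is not exceptional in Lemma 4. For $y\in\mathcal Y$ put

$$X=\big(yv^T+Z(y)R^T\big)Q.$$

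We have $Qv=v$, and $R^TQ$ vanishes on $\mathcal V_p$. Therefore

$$Dz[X]=0,\qquad X\mathcal V_{i-1}=0,\qquad Xv=y,\qquad \|X\|_F\le K\Gamma\|y\|. \tag{12}$$

Require in addition that $Dg[X]=0$ and $Q'y=y$. The first requirement imposes at most $n-u+p(\ell+1)+1$ linear conditions on $y$, since the other coordinates of $g$ vanish identically. The second imposes at most $2p$. By (10), some unit vector $y\in\mathcal Y$ satisfies both.

Consider the list $\phi_1,\dots,\phi_p,v_1,\dots,v_{i-1}$. Each member $w$ is a function of $z$, $g$ and the products of $A$ with the earlier members. By induction, Lemma 3(i) and (12) give

$$Dw[X]=0,\qquad D(Aw)[X]=Xw=0.$$

For fixed $i$, both $v$ and $Q'$ are functions of $z$, $g$ and these products. Their derivatives along $X$ vanish too. Consequently $D\nu[X]=Q'Xv=y$, and $\|D_A\nu\|\ge1/(K\Gamma)$.

By (11) and Lemma 3(ii), the pairs $(A,R)$ satisfying the last inequality have measure at most $K\Gamma\varepsilon^{1/p}$. The pairs with exceptional $R$ have measure at most $K/\Gamma$. Up to a null set, these two sets cover $\mathcal B\times[0,1]^{n\times\ell}$. Taking $\Gamma=\varepsilon^{-1/(2p)}$ proves the lemma. □

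We next construct the difficult systems. Fix $n\ge4$, $n\le S\le\infty$ and $n\le W<\infty$, and let $M$ be as in (2). Put

$$L=\max\{4,\ln M\},\qquad u=\Big\lceil \frac nL\Big\rceil,\qquad q=\max\Big\{1,\Big\lfloor\frac{u^2}{600S}\Big\rfloor,\Big\lfloor\frac u{\sqrt{800LW}}\Big\rfloor\Big\},$$

$$\mu=\frac{16n}q,\qquad \sigma=2q+\min\{S,\lfloor2LWq\rfloor+qn\}.$$

We have $q\le n$, $\sigma\le3S$ and $\sigma\le4LWq$. Using also $\max\{1,\lfloor t\rfloor\}\ge t/2$, we obtain

$$16\le\mu\le19200\,L^2M,\qquad\text{and}\qquad 200q\sigma\le u^2\ \text{ if }q\ge2. \tag{13}$$

From now on, $K$ denotes constants that depend only on $n,S,W$.

Let $r_1>0$ be small and $r_{j+1}=r_j^\mu$. Take independent matrices $E_0,E_1,\dots$ and vectors $\xi_1,\xi_2,\dots$, uniformly distributed on $[-1/n,1/n]^{n\times n}$ and $[1/(2\sqrt n),1/\sqrt n]^n$, respectively. Thus $\|E_j\|\le1$ and $\frac12\le\|\xi_j\|\le1$. Define

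$$A_0=I+\tfrac18E_0,\quad c_0=0,\qquad A_j=A_{j-1}+r_j^2E_j,\quad c_j=c_{j-1}+r_j^3\xi_j,\qquad \Phi_j(x)=A_j(x-c_j).$$

Let $B_j$ be the open ball with center $c_{j-1}$ and radius $r_j$. Fix a semialgebraic $C^2$ function $\chi$ that equals one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. Put $\chi_j(x)=\chi((x-c_{j-1})/r_j)$ and

$$F_j=\Phi_0+\sum_{l=1}^j\chi_l\,(\Phi_l-\Phi_{l-1}),\qquad F=\lim_{j\to\infty}F_j.$$

Explicitly,

$$F_j(x)=F_{j-1}(x)+\chi_j(x)\big(r_j^2E_j(x-c_{j-1})-r_j^3A_j\xi_j\big). \tag{14}$$

The last term and its first two derivatives are bounded by $Kr_j$. If $r_1$ is small enough, then $F$ is $C^2$ with bounded second derivative, $\|F'-I\|\le\frac12$ everywhere, and $\|A_j-I\|\le\frac12$. In particular, H1–H3 hold for every starting point.

Moreover, $B_{j+1}$ lies in the ball concentric with $B_j$ of half the radius, and $F=F_j$ outside $B_{j+1}$. The unique zero of $F$ is $\lim c_j$, and

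$$\|F(x)\|\ge r_j/4\qquad(x\notin B_j). \tag{15}$$

For a fixed $j$, the *shell* of a point is the largest $l\le j$ for which it lies in $B_l$, or zero if there is none. On shell $l\ge1$,

$$F_j=(1-\chi_l)\Phi_{l-1}+\chi_l\Phi_l, \tag{16}$$

and $F_j'$ is given by the derivative of this formula. On shell zero, $F_j=\Phi_0$ and $F_j'=A_0$.

Fix a method with storage $S$, together with its constants and its starting point. Let $\tau_j\in\mathbb N\cup\{\infty\}$ be the first $k$ with $x_k\in B_j$. Call stage $j$ *fast* if the following conditions hold:

- $\tau_{j+1}<\infty$ and $\tau_{j+1}-\tau_j<n-u$;
- at most $LWn$ operations lie between evaluations $\tau_j$ and $\tau_{j+1}$;
- evaluation $\tau_{j+1}$ occurs at depth at most $j^2$ in the tree.

The proof of the next lemma linearizes a computation, a device due to Strassen [29].

**Lemma 6** *With probability one, only finitely many stages are fast.*

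*Proof* Write $r=r_j$, $E=E_j$, $\xi=\xi_j$ and $A=A_j$. We may assume that $r<1/10$.

*A short group makes great progress.* Suppose that stage $j$ is fast. Write its evaluation points, from $x_{\tau_j}$ to $x_{\tau_{j+1}}$, as $c_{j-1}+s_i$ with $1\le i\le t\le n-u$. Put

$$\mathcal S_i=\operatorname{span}(s_1,\dots,s_i),\qquad d_i=\operatorname{dist}(\xi,\mathcal S_i).$$

Then $d_0\ge\frac12$. Since the last point lies in $B_{j+1}$, we have $d_t\le r^{\mu-3}$.

Split these evaluations greedily into consecutive groups. Each group has at most $q$ evaluations, and at most $LWq$ operations lie between its first and last evaluation. At most $n/q$ groups are ended by each of these two limits, so there are at most $3n/q$ groups. Since $\mu\ge12n/q+4$, we have $d_t\le r^{12n/q}d_0$. Hence some group $i_0<i\le i_1$ satisfies

$$d_{i_0}>0,\qquad d_{i_1}\le r^4d_{i_0}. \tag{17}$$

*Differentiating the progress.* Condition on $E_0,\dots,E_{j-1}$ and $\xi_1,\dots,\xi_{j-1}$. These determine the run up to the moment when evaluation $\tau_j$ is requested. All answers from then until the request of evaluation $\tau_{j+1}$ are values of $F_j$.

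There are at most $K(j+1)^n$ choices for the path through the stage, the shells of its evaluation points, and the group. Fix one choice. Let $\mathcal D$ be the set of pairs $(E,\xi)$ for which the run with $F_j$ realizes this choice and satisfies (17). By (16), $\mathcal D$ is semialgebraic, with format independent of $j$. On $\mathcal D$ write

$$\xi=\sum_{i\le i_1}\alpha_is_i+d_{i_0}\eta,\qquad \eta\perp\mathcal S_{i_1},\qquad\|\eta\|\le r^4, \tag{18}$$

with semialgebraic coefficients $\alpha_i$. By Lemma 3(ii), outside a subset of probability $Kr$, the pair $(E,\xi)$ is interior to $\mathcal D$, all these functions are differentiable there, and $\|D\eta\|\le r^3$. Consider such a pair.

Put $d=d_{i_0}$, and let $w$ be the normalized component of $\xi$ orthogonal to $\mathcal S_{i_0}$. Thus $w^T\xi=d$. For $g\in\mathbb R^n$ consider the curve

$$E(h)=E+h\,gw^T,\qquad \xi(h)=(A+hr^2gw^T)^{-1}A\xi.$$

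Along this curve the vector $A_j\xi_j$ is constant, and so is $E(h)s_i$ for $i\le i_0$. By (14) and induction, the run is unchanged up to the request of the first evaluation of the group.

Let a dot denote the derivative at $h=0$. Then $\dot s_i=0$ for $i\le i_0+1$, and

$$\dot\xi=-r^2d\,A^{-1}g,\qquad|\dot d_{i_0}|\le2r^2d\|g\|,\qquad\|\dot\eta\|\le2r^3\|g\|.$$

Define a linear map $T$ by

$$Tg=-\frac1{r^2d}\sum_{i_0<i\le i_1}\alpha_i\dot s_i. \tag{19}$$

Let $P$ be the orthogonal projector onto $\mathcal S_{i_1}^\perp$. Differentiating (18) and applying $P$ gives

$$\|P(T-A^{-1})g\|\le(2r^4+2r)\|g\|\le3r\|g\|.$$

The matrix $(I-P)(T-A^{-1})$ has rank at most $n-u$. On its kernel, and hence on a subspace of dimension $u$,

$$\|ATg-g\|\le6r\|g\|. \tag{20}$$

If $q=1$, then $T=0$ and (20) is impossible. Assume from now on that $q\ge2$.

*The map $T$ comes from a scheme.* We now regard $E_1,\dots,E_j$ and $\xi_1,\dots,\xi_j$ as constants, and $A$ as the variable. The centers $c_l$ and the differences $A_l-A$ are then constants. By (16), at a point $x$ of shell $l\ge1$, both $F_j(x)$ and $F_j'(x)-A$ are determined by $x$ and the products of $A$ with the two vectors

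$$x-(1-\chi_l(x))c_{l-1}-\chi_l(x)c_l\qquad\text{and}\qquad c_{l-1}-c_l.$$

On shell zero the product $Ax$ suffices.

The path segment of the group reads at most $\min\{S,\lfloor2LWq\rfloor+qn\}$ registers. Let $z$ contain their values at the start of the segment. Let it also contain, for $i_0<i\le i_1$, the numbers

$$\frac{\alpha_i}{r^2d}\qquad\text{and}\qquad\theta_i=r^2\chi(s_i/r)\,w^Ts_i.$$

Thus $z$ has at most $\sigma$ entries. From $z$ and at most $2q$ successive products $A\phi_i$ we can reproduce every number computed in the segment.

All registers have derivative zero at the start of the segment. At an operation, the derivative of the result is a linear combination of earlier derivatives, with coefficients determined by the reproduced numbers. At an evaluation, (14) shows that the derivative of the answer is

$$A\dot s_i+\big(F_j'(c_{j-1}+s_i)-A\big)\dot s_i+\theta_ig.$$

Hence the vectors $\dot s_i$ of the group, followed by (19), obey a recursion of the form (8). After padding with zeros, $T=T(z,A)$ for a $(\sigma,2q)$-scheme. To define this scheme for all $(z,A)$, ignore the sign tests and give undefined expressions the value zero.

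The scheme depends only on the path segment, the shells, and $E_1,\dots,E_j,\xi_1,\dots,\xi_j$. Its format is independent of $j$. By the bound on the depth, there are at most $K9^{j^2}(j+1)^n$ such schemes.

Given $E_1,\dots,E_j,\xi_1,\dots,\xi_j$, the matrix $A$ is uniform on a cube of fixed size, because $E_0$ is. By (13) and Lemma 5, each scheme admits (20) with probability at most $Kr^{1/(4q)}$.

Adding the two exceptional events, we find that stage $j$ is fast with probability at most

$$K(j+1)^n\big(r_j+9^{j^2}r_j^{1/(4q)}\big).$$

This is summable, since $r_j=r_1^{\mu^{j-1}}$. The Borel–Cantelli lemma completes the proof. □

The following theorem bounds the order of every method, even along subsequences of its evaluations.

**Theorem 2** *Let $n\ge4$, $n\le S\le\infty$ and $n\le W<\infty$. For every method with storage $S$, and every fixed or random starting point, there is a $C^2$ map $F$ with Lipschitz Jacobian and $\|F'-I\|\le\frac12$ for which the following holds almost surely. If the run has work $W$, then*

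$$\limsup_{k\to\infty}\Big(\ln^+\frac1{\|F(x_k)\|}\Big)^{n/k}\le C\,M\ln^2(2M),$$

*where $C$ is an absolute constant.*

*Proof* First fix the constants and the starting point, and draw $F$ as above. Consider a run with work $W$ and finitely many fast stages. We claim that

$$\liminf_{J\to\infty}\frac{\tau_J}J\ge\frac n{1+5/L}. \tag{21}$$

Only indices with $\tau_J\le nJ$ need to be considered. For these, at most $W\tau_J+o(J)$ operations precede evaluation $\tau_J$, and its depth is $O(J)$. The depth condition therefore holds for all but $O(\sqrt J)$ stages $j<J$.

It follows that all but $o(J)$ of these stages have $\tau_{j+1}-\tau_j\ge n-u$ or contain more than $LWn$ operations. Since $u\le2n/L$ and $L\ge4$,

$$J\le\frac{\tau_J}{n-u}+\frac{\tau_J}{Ln}+o(J)\le\Big(1+\frac5L\Big)\frac{\tau_J}n+o(J).$$

This proves (21).

Given $k$, let $J$ be the first index with $\tau_J>k$. By (21), $J\le(1+5/L)k/n+o(k)$. By (15),

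$$\ln\frac1{\|F(x_k)\|}\le\ln4+\mu^{J-1}\ln\frac1{r_1}.$$

The limit superior in the theorem is thus at most $\mu^{1+5/L}$. By (13), $\ln\mu\le5L$. Hence $\mu^{1+5/L}\le\exp(25)\,\mu\le CM\ln^2(2M)$.

By Lemma 6, the assertion holds for almost every $F$ once the constants and the starting point are fixed. Fubini's theorem gives one $F$ for which it holds almost surely in the constants and the starting point. □

Combining the two theorems gives the main result.

**Theorem 3** *There are absolute constants $c,C,C_0>0$ such that (2) holds for all $n\ge4$, $C_0n\le S\le\infty$ and $C_0n\le W<\infty$. In particular, for fixed $\alpha,\beta\in[0,1]$ and $n\to\infty$,*

$$\ln\rho_*\big(n,\,C_0n^{1+\alpha},\,C_0n^{1+\beta}\big)=\Big(\min\Big\{\alpha,\frac{1+\beta}2\Big\}+o(1)\Big)\frac{\ln n}n.$$

*Proof* The right-hand inequality in (2) follows from Theorem 2. For the other, let $C_1an$ and $C_1(n+a^2\ln^2n)$ bound the storage and the work in Theorem 1. Put $C_0=2C_1$ and

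$$a=\Big\lfloor\min\Big\{\frac S{C_1n},\ \frac{\sqrt{W/(2C_1)}}{\ln n},\ n\Big\}\Big\rfloor.$$

Then $a\ge1$, both budgets are respected, and $a$ is at least a constant times $M/\ln n$. Now apply (6). The last assertion follows by taking logarithms in (2). □

Table 1 places the result among familiar methods. The entries for the three dense methods are their classical local guarantees, with standard linear algebra.

**Table 1** Cost and order per $n$ evaluations

| Method | Storage | Work per evaluation | $\rho^n$ |
|---|---|---|---|
| Broyden [3] | $O(n^2)$ | $O(n^2)$ | $\ge\sqrt2$ |
| Finite-difference Newton | $O(n^2)$ | $O(n^2)$ | $2^{n/(n+1)}$ |
| Shamanskii [4, 5] | $O(n^2)$ | $O(n^2)$ | $\asymp n/\ln n$ |
| Algorithm 1, $a\le\sqrt n/\ln n$ | $O(an)$ | $O(n)$ | $\ge c\,a/\ln^2(2a)$ |
| Any method with $O(a)$ vectors | $O(an)$ | finite | $O(a\ln^2(2a))$ |
| Algorithm 1, $a=\lfloor\sqrt n/\ln n\rfloor$ | $O(n^{3/2})$ | $O(n)$ | $\ge c\sqrt n/\ln^3n$ |
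| Any method with linear work | unlimited | $O(n)$ | $O(\sqrt n\ln^2n)$ |

## 5 Final remarks

Storage and arithmetic impose separate limits on a derivative-free method. Up to logarithms, the order per $n$ evaluations cannot exceed the number of stored vectors, nor the square root of the work per evaluation. One algorithm meets both limits. The storage limit applies in particular to spectral residual methods, to Anderson and Broyden methods with bounded memory, and to Newton methods with restarted GMRES.

The results concern the asymptotic order for each fixed $n$, in exact arithmetic and with averaged work. They do not bound the time needed to enter the local regime. The Krylov matrices in (3) can be badly conditioned, and we report no numerical experiments and make no claim about floating-point performance. The maps in Theorem 2 are $C^2$, and the theorem does not cover methods that are only required to work for analytic maps. A stable implementation, the analytic case and the exact logarithmic factors in (2) are left open.
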